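\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\fT}{\mathfrak{T}}
\newcommand{\T}{\intercal}

\begin{document}
\title[The hierarchical matrix product in the spectral norm]{On the hardness of approximating the hierarchical matrix product in the spectral norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the Frobenius norm, the best approximation of a product of hierarchical matrices is obtained by truncating each block of the exact product once. We show that this result does not extend to the spectral norm, even if an arbitrarily large constant factor is conceded. For every rank, each deterministic method that truncates the blocks separately loses a factor of order $\log N$ on some product of size $N$. Moreover, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm comes within a constant factor of the best approximation of rank $k$, when $k$ is part of the input and may not be exceeded. Under the exponential time hypothesis, this remains true for ranks bounded by a power of $\log\log N$. Unless $\mathrm{NP}$ has quasi-polynomial algorithms, the loss for unrestricted $k$ is at least a power of $\log\log N$. The results hold for weak admissibility and for standard admissibility on uniform grids in any fixed dimension.
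\end{abstract}
\maketitle

\section{Introduction}

Hierarchical matrices, or $\cH$-matrices, represent non-local operators by low-rank blocks arranged along a tree. Their appeal lies in an approximate arithmetic of almost linear cost, see \cite{GH03,Hac99,Hac15}. Multiplication is the central operation of this arithmetic. It increases the ranks of the blocks, so the product has to be truncated, and one wants the truncation to lose as little as possible.

The algorithms of \cite{Hac99,Boe17} truncate intermediate results. D\"olz, Harbrecht and Multerer \cite{DHM19} instead represent each block of the product exactly and compress it only once. If the compression is a truncated singular value decomposition (SVD), the result is the best approximation in the Frobenius norm. They also bound the cost by $N\log^2N$ times a polynomial in the rank $k$, provided that the compression needs $\mathcal{O}(k)$ matrix-vector products per block and little additional work. Later results include near-best approximation in the Frobenius norm from matrix-vector products \cite{CDH24} and multiplication with block-wise error control for nested bases \cite{Boe24}. Best approximation by $\cH$-matrices is therefore regarded as an easy problem, whereas hardness is suspected for formats with nested bases, see \cite{ACD25}.

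The optimality rests on the fact that the squared Frobenius norm is a sum over the blocks. However, the accuracy of a matrix-vector product or of a preconditioner is governed by the spectral norm. In this norm, the usual estimate adds the errors of the levels, see \cite[Chapter 6]{Hac15} and \cite[Section 2.1]{KS18}. It shows that the block-wise SVD is within a factor $\mathcal{O}(\log N)$ of the best approximation. One may hope to replace this factor by a constant, either with a better truncation operator in the framework of \cite{DHM19} or with a different algorithm.

In this article, we rule out both possibilities. First, for every $k\geq1$, each deterministic block-wise truncation operator loses a factor of order $\log N$. This statement is unconditional, and its order is sharp. Second, no polynomial-time algorithm achieves any constant factor unless $\mathrm{P}=\mathrm{NP}$. Here, the rank $k$ is part of the input and must not be exceeded by the output. Under the exponential time hypothesis, ranks $k\leq(\log\log N)^{\mathcal{O}(1)}$ suffice, so the obstruction occurs well inside the range in which $\cH$-matrix arithmetic has almost linear cost. For unrestricted $k$, even the factor $(\log\log N)^\theta$ is out of reach for some $\theta>0$, unless $\mathrm{NP}$ has quasi-polynomial algorithms.

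We are not aware of an earlier hardness result for this problem, even for its exact solution. Low-rank approximation is known to be hard in weighted norms and in the maximum norm \cite{GG11,GS19}, but there a single block is already difficult. In our problem, each block is solved by the SVD, and the difficulty comes from the interaction of the levels. The construction borrows two ideas. Errors on different levels accumulate unless they cancel against the constant vector, as in the dyadic $T(1)$ theorem, cf.~\cite{AHM02}. Label cover is encoded by linear functions on the cube, following \cite{ABH05,GRSW16}. The new step is to use the curvature of the manifold of rank-$k$ matrices, together with this accumulation, to turn the encoded problem into an unbounded gap between approximation errors.

Section~\ref{sec:pre} fixes the notation, and Section~\ref{sec:block} treats block-wise truncation. In Section~\ref{sec:family}, we construct products whose approximation error detects sign vectors in a subspace. Section~\ref{sec:cost} derives the main theorem from this construction, and Section~\ref{sec:conc} lists what remains open.

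\section{Preliminaries}\label{sec:pre}

Let $\cI$ be an index set with $N=\#\cI$, and let $\cB$ be a block-cluster tree on $\cI$, see \cite{Hac15}. Its leaves partition $\cI\times\cI$ and are divided into the farfield $\cF$ and the nearfield $\cN$. We write $A_b$ for the block $b$ of a matrix $A$, extended by zero. The set $\cH(\cB,k)$ consists of all $A\in\R^{\cI\times\cI}$ with $\operatorname{rank}A_b\leq k$ for every $b\in\cF$. Throughout, $\|\cdot\|$ is the Euclidean or the spectral norm, and logarithms are binary.

\begin{definition}
Let $d_k(A)=\min\{\|A-L\|\colon L\in\cH(\cB,k)\}$. A matrix $L\in\cH(\cB,k)$ is a \emph{$C$-quasi-best approximation} of $A$ if $\|A-L\|\leq C\,d_k(A)$.
\end{definition}

We work with weak admissibility, also known as the HODLR format. Standard admissibility is treated in Corollary~\ref{cor:std}.

\begin{definition}
Given $p,k\geq1$, let $\cI=\{0,1\}^p\times\{1,\ldots,k+2\}$. The second component of an index is its \emph{type}. A binary word $\alpha$ of length $|\alpha|\leq p$ is identified with the cluster of all indices whose first component begins with $\alpha$. Changing the last letter of $\alpha$ gives its sibling $\bar\alpha$. The tree $\cB_p$ has the farfield blocks $\alpha\times\bar\alpha$ on the levels $|\alpha|=1,\ldots,p$ and the nearfield blocks $\alpha\times\alpha$ with $|\alpha|=p$.
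\end{definition}

If matrices $Z_j$ have mutually orthogonal ranges and mutually orthogonal row spaces, then
\begin{equation}\label{eq:max}
\Big\|\sum_jZ_j\Big\|=\max_j\|Z_j\|.
\end{equation}
This applies to the nearfield blocks, and to the farfield blocks of any one level. The truncated SVD has error at most $d_k(A)$ in each farfield block. Hence, the block-wise SVD is $p$-quasi-best.

Let $u^i_\alpha$ be the indicator vector of the indices of type $i$ in $\alpha$, scaled to unit length. With $\emptyset$ denoting the empty word, we have $(u^i_\emptyset)^\T u^i_\alpha=2^{-|\alpha|/2}$.

\begin{lemma}\label{lem:orth}
Fix a type $i$ and an integer $h\geq1$. The spaces
\[
\cD_\alpha=\Big\{\sum_{|\gamma|=h}c_\gamma u^i_{\alpha\gamma}\colon\sum_{|\gamma|=h}c_\gamma=0\Big\},
\]
where $|\alpha|\leq p-h$ is a multiple of $h$, are mutually orthogonal.
\end{lemma}

\begin{proof}
Two different such clusters are disjoint, or one of them, say $\alpha'$, lies in a cluster $\alpha\gamma$ with $|\gamma|=h$. In the second case, vectors in $\cD_\alpha$ are constant on the indices of type $i$ in $\alpha'$. Vectors in $\cD_{\alpha'}$ are supported there and have sum zero.
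\end{proof}

\section{Block-wise truncation operators}\label{sec:block}

The framework of \cite{DHM19} leaves the truncation operator open. We admit any operator whose output is determined by the position and the entries of the block, regardless of its cost.

\begin{definition}
A \emph{block-wise truncation} $\fT$ is a family of arbitrary maps $\fT_b$, $b\in\cF$, each of which sends matrices supported in $b$ to matrices supported in $b$ of rank at most $k$. We set $\fT(A)=\sum_{b\in\cN}A_b+\sum_{b\in\cF}\fT_b(A_b)$.
\end{definition}

\begin{theorem}\label{thm:block}
Let $k\geq1$, $p\geq3$ and $q=\lfloor p/3\rfloor$. For every block-wise truncation $\fT$, there are $H\in\cH(\cB_p,k)$ and $K\in\cH(\cB_p,1)$ such that $\fT(HK)$ is not a $C$-quasi-best approximation of $HK$ for any $C<q/256$.
\end{theorem}

\begin{proof}
If some $\fT_b$ changes a matrix of rank at most $k$, take this matrix as $H$ and let $K=I$. Then $d_k(HK)=0$ and the error is positive. We may thus assume that all $\fT_b$ reproduce such matrices.

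Let $W_0$ be the set of words of lengths $0,3,\ldots,3(q-1)$, and put $G_\alpha=u^1_{\alpha0}(u^1_{\alpha1})^\T+u^1_{\alpha1}(u^1_{\alpha0})^\T$. For a subset $W\subset W_0$ to be chosen later, define
\begin{align*}
Y_1&=\sum_{\alpha\in W}(G_{\alpha0}-G_{\alpha00}-G_{\alpha01}),\\
Y_2&=\sum_{\alpha\in W}(u^2_{\alpha00}-u^2_{\alpha10})(u^2_{\alpha01}-u^2_{\alpha11})^\T,\\
Y_3&=4p^2\sum_{\alpha\in W}\sum_{j=3}^{k+1}u^j_{\alpha00}(u^j_{\alpha01})^\T.
\end{align*}
The summands of $Y_1$ and $Y_2$ have norm at most $2$ and vanishing row and column sums. Their rows and columns lie in $\cD_\alpha$ with $h=3$ and type $1$ or $2$, respectively. Lemma~\ref{lem:orth} and \eqref{eq:max} give $\|Y_1\|,\|Y_2\|\leq2$. Set
\[
H=I+Y_1+Y_3\in\cH(\cB_p,k),\qquad K=I+Y_2\in\cH(\cB_p,1).
\]
The three matrices $Y_j$ act on different types. Therefore, $HK=H+Y_2$ and $d_k(HK)\leq2$.

All farfield blocks of $HK$ have rank at most one, except for the blocks $\alpha00\times\alpha01$ with $\alpha\in W$. These equal
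\[
\sum_{j=1}^{k+1}s_ju^j_{\alpha00}(u^j_{\alpha01})^\T,\qquad s_1=s_2=1,\quad s_j=4p^2\ \text{ for }j\geq3.
\]
Let $R_\alpha$ be this matrix minus its truncation. It does not depend on $W$, and
\[
HK-\fT(HK)=\sum_{\alpha\in W}R_\alpha.
\]
It suffices to find $W$ for which this sum has norm at least $q/128$. If $\|R_\alpha\|>p$ for some $\alpha$, we take $W=\{\alpha\}$.

Otherwise, fix $\alpha$ and let $X=[(u^i_{\alpha00})^\T R_\alpha u^j_{\alpha01}]_{i,j=1}^{k+1}$, with leading $2\times2$ submatrix $X_\alpha$. Then $\|X\|\leq p$, and $\operatorname{diag}(s_j)-X$ has rank at most $k$. Let $(z',z'')$, with $z'\in\R^2$, be a unit vector in the kernel of the latter matrix. The last $k-1$ equations give $\|z''\|\leq1/(4p)$, and the first two give
\[
\|X_\alpha\|\geq\|X_\alpha z'\|\geq\|z'\|-p\|z''\|\geq\tfrac12.
\]
Hence, $X_\alpha$ has an entry of modulus at least $1/4$. There are eight possibilities for its position $(i,j)$ and its sign. Since $\sum_{\alpha\in W_0}2^{-|\alpha|}=q$, one of them occurs on a set $W$ with $\sum_{\alpha\in W}2^{-|\alpha|}\geq q/8$. For this set,
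\[
\Big|(u^i_\emptyset)^\T\sum_{\alpha\in W}R_\alpha u^j_\emptyset\Big|=\sum_{\alpha\in W}2^{-|\alpha|-2}\big|[X_\alpha]_{ij}\big|\geq\frac{q}{128}.\qedhere
\]
\end{proof}

\begin{remark}
Let $k=1$. The SVD and, almost surely, the randomized scheme of \cite{DHM19} reproduce blocks of rank one and replace the other blocks by orthogonal projections of rank one. Thus $\operatorname{trace}X_\alpha\geq1$, and the single choice $W=W_0$ gives an error of at least $q/8$. Since $\|H\|,\|K\|\leq3$, the best approximation in the Frobenius norm is then worse than the zero matrix in the spectral norm, by a factor of order $\log N$.
\end{remark}

\section{A family of $\cH$-matrix products}\label{sec:family}

To treat arbitrary algorithms, we encode the following alternative in the number $d_k(HK)$.

\begin{definition}
Let $n=2^w$ with $w\geq1$, and index the coordinates of $\R^n$ by the words $v\in\{0,1\}^w$. Let $\cV\subset\R^n$ be a subspace with a rational basis, let $J$ be a set of $n/2$ coordinates, and put $\rho(x)=n^{-1/2}\min_{y\in\cV}\|x-y\|$. The pair $(\cV,J)$ is \emph{flat} if $\cV$ contains a vector in $\{-1,1\}^n$. It is \emph{$(\delta,\Lambda)$-spiky} if
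\begin{equation}\label{eq:spiky}
\frac2n\sum_{v\in J}|x_v|\leq\delta\|x\|_\infty+\Lambda\rho(x)\qquad\text{for all }x\in\R^n.
\end{equation}
\end{definition}

The product will have the form $I+A+T$. Each farfield block of $A$ has rank $k$ and large singular values, and $T$ is normal to the manifold of rank-$k$ matrices at these blocks. The blocks of $T$ are small, but they add up over the levels. An approximation can absorb them only through the curvature of the manifold, which requires sizeable tangential displacements in many blocks. These displacements add up as well, unless they cancel. The construction permits cancellation only if they form vectors close to $\cV$.

\subsection{Construction of the factors}\label{sec:con}

Let $(\cV,J)$ be given, together with positive integers $t,\Lambda,k,m$ such that $km\geq n$. Set
\begin{equation}\label{eq:par}
s=2^{16}\Lambda^2t^7,\quad M=24ts,\quad h=m+w+1,\quad p=Mh,\quad S=4p^2t^4.
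\end{equation}
Note that $2t\leq s\leq S$. We work on $\cB_p$ and abbreviate $u_\alpha=u^1_\alpha$ and $u=u^1_\emptyset$.

The levels are divided into $M$ bands of height $h$. A \emph{base} is a word $\alpha$ of length $0,h,\ldots,(M-1)h$. Its \emph{links} are the words $\nu=\alpha\gamma$ with $1\leq|\gamma|\leq m$, and we write $i(\nu)=|\gamma|$. The links with $i(\nu)=m$ are called \emph{cells} and are denoted by $\mu$. Summing over the cells of all bases, we have $\sum_\mu2^{-|\mu|}=M$. Hence,
\[
\langle f\rangle=\frac1M\sum_\mu2^{-|\mu|}f(\mu)
\]
is an average over the cells.

For a cell $\mu$ and $v\in\{0,1\}^w$, let $\psi_{\mu v}$ and $\varphi_{\mu v}$ be the canonical unit vectors of the indices $(\mu v01\cdots1,2)$ and $(\mu v10\cdots0,2)$, where the words $\mu v0$ and $\mu v1$ are padded to length $p$. Either index determines $\mu v$, so both families are orthonormal. Let $\Psi_\mu,\Phi_\mu\in\R^{\cI\times n}$ have the columns $\psi_{\mu v}$ and $\varphi_{\mu v}$, respectively. For a link $\nu$, let $\Psi_\nu$ and $\Phi_\nu$ be the sums of these matrices over the $2^{m-i(\nu)}$ cells of the same base that begin with $\nu$.

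Choose an orthogonal basis of $\R^n$ that consists of integer vectors and contains a basis of $\cV$. Divide it into $m$ groups of at most $k$ vectors, some of which may be empty. Let $P_i$ be the orthogonal projector onto the span of group $i$. Then $\sum_iP_i=I$, and $P_i\cV$ is spanned by the vectors of group $i$ that lie in $\cV$.

For each farfield block $b=\tau\times\sigma$, we choose $k$ mutually orthogonal nonzero integer vectors $\ell_{b,j}$ supported in $\tau$, and likewise $r_{b,j}$ supported in $\sigma$, by the following rules.
\begin{itemize}
\item For a \emph{link block} $b=\nu\times\bar\nu$, where $\nu$ is a link, the $\ell_{b,j}$ include $\Psi_\nu f$ for all $f$ in group $i(\nu)$. The $r_{b,j}$ include $\Phi_{\bar\nu}f$ for those $f$ in this group that lie in $\cV$.
\item For a \emph{coordinate block} $b=\mu v0\times\mu v1$, we take $\ell_{b,1}=\psi_{\mu v}$ and $r_{b,1}=\varphi_{\mu v}$. The block is called \emph{soft} if $v\in J$.
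\item All remaining vectors, in these and in all other blocks, are canonical unit vectors of the types $3,\ldots,k+2$.
\end{itemize}
Let $s_{b,1}=s$ if $b$ is soft, and let $s_{b,j}=S$ in all other cases. Define
\[
A=\sum_{b\in\cF}\sum_{j=1}^ks_{b,j}\,\ell_{b,j}r_{b,j}^\T,\qquad T=\frac1s\sum_\mu\sum_{v\in J}u_{\mu v0}u_{\mu v1}^\T,
\]
and
\[
H=I+A\in\cH(\cB_p,k),\qquad K=I+T\in\cH(\cB_p,1).
\]
Both matrices are rational. Since $T$ involves only indices of type $1$ and $A$ involves none, we have $HK=I+A+T$.

Normalizing the vectors $\ell_{b,j}$ and $r_{b,j}$ gives a reduced SVD $A_b=U_b\Sigma_bV_b^\T$. The diagonal entries of $\Sigma_b$ are at least $S$, except that the first one equals $s$ in a soft block. The matrix $T$ occupies $M$ levels, so that
\begin{equation}\label{eq:T}
\|T\|\leq\frac Ms=24t,\qquad u^\T Tu=\frac1s\sum_\mu\frac n2\cdot\frac{2^{-|\mu|}}{2n}=6t.
\end{equation}

\subsection{Flat pairs}

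\begin{lemma}\label{lem:flat}
If $(\cV,J)$ is flat, then $d_k(HK)\leq4$.
\end{lemma}

\begin{proof}
Let $b=\tau\times\sigma\in\cF$, let $y_b$ lie in the row space of $A_b$, and let $z_b$ lie in its range. With the pseudoinverse $A_b^+$, the matrix
\begin{equation}\label{eq:update}
\begin{aligned}
L_b&=(I+u_\tau y_b^\T A_b^+)\,A_b\,(I+A_b^+z_bu_\sigma^\T)\\
&=A_b+u_\tau y_b^\T+z_bu_\sigma^\T+(y_b^\T A_b^+z_b)\,u_\tau u_\sigma^\T
\end{aligned}
\end{equation}
is supported in $b$ and has rank at most $k$. Thus $L=I+\sum_{b\in\cF}L_b\in\cH(\cB_p,k)$.

Take $x\in\cV\cap\{-1,1\}^n$, and let $x'$ agree with $x$ on $J$ and vanish elsewhere. With $c_i=2^{-(h-i)/2}$, choose
\begin{align*}
y_b&=x_v\varphi_{\mu v},&z_b&=x'_v\psi_{\mu v}&&\text{for }b=\mu v0\times\mu v1,\\
y_b&=-c_i\Phi_{\bar\nu}P_ix,&z_b&=-c_i\Psi_\nu P_ix'&&\text{for }b=\nu\times\bar\nu,\ i=i(\nu),
\end{align*}
and $y_b=z_b=0$ in all other blocks. The choice of $y_b$ in the link blocks is allowed because $x\in\cV$. In a coordinate block, the last term of \eqref{eq:update} equals $T_b$. In a link block,
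\begin{equation}\label{eq:yb}
\|y_b\|^2=c_i^2\,2^{m-i}\|P_ix\|^2=\frac{\|P_ix\|^2}{2n}\leq\frac12,
\end{equation}
and likewise $\|z_b\|^2\leq1/2$. There, the last term of \eqref{eq:update} has norm at most $1/S$. Consequently,
\[
\|L-HK\|\leq\|Z\|+\|Z'\|+\frac pS,\qquad Z=\sum_bu_\tau y_b^\T,\quad Z'=\sum_bu_\sigma z_b^\T.
\]

We split $Z=\sum_\alpha Z_\alpha$ according to the bases. With $\mu$ and $\nu$ running over the cells and links of $\alpha$,
\[
Z_\alpha=\sum_{\mu,v}x_vu_{\mu v0}\varphi_{\mu v}^\T-\sum_{i=1}^mZ_{\alpha,i},\qquad Z_{\alpha,i}=c_i\sum_{i(\nu)=i}u_\nu(\Phi_{\bar\nu}P_ix)^\T.
\]
The choice of $c_i$ yields the cancellation
\[
Z_\alpha^\T u=2^{-(|\alpha|+h)/2}\sum_\mu\Phi_\mu\Big(x-\sum_{i=1}^mP_ix\Big)=0.
\]
Hence, the range of $Z_\alpha$ lies in the space $\cD_\alpha$ of type $1$. The row spaces belonging to different bases involve disjoint sets of the vectors $\varphi_{\mu v}$. Lemma~\ref{lem:orth} and \eqref{eq:max} give $\|Z\|=\max_\alpha\|Z_\alpha\|$.

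The first sum in $Z_\alpha$ has norm one. By \eqref{eq:max} and \eqref{eq:yb}, we have $\|Z_{\alpha,i}\|^2=\|P_ix\|^2/(2n)$. Moreover, $Z_{\alpha,i}Z_{\alpha,j}^\T=0$ for $i\neq j$, since every product $\Phi_\nu^\T\Phi_{\nu'}$ is a multiple of the identity and $P_iP_j=0$. Therefore,
\[
\Big\|\sum_iZ_{\alpha,i}\Big\|^2\leq\sum_i\frac{\|P_ix\|^2}{2n}=\frac12,
\]
and $\|Z\|\leq1+1/\sqrt2$. The same argument, with $x'$ and $\Psi$ in place of $x$ and $\Phi$, gives this bound for $Z'$. As $p/S\leq1/4$, the assertion follows.
\end{proof}

\subsection{Spiky pairs}

\begin{lemma}\label{lem:spiky}
If $(\cV,J)$ is $(\delta,\Lambda)$-spiky with $\delta=1/(10t^2)$, then $d_k(HK)>t$.
\end{lemma}

\begin{proof}
Suppose that $L\in\cH(\cB_p,k)$ and that $E=L-HK$ satisfies $\|E\|\leq t$. For every cell, define $x^\mu\in\R^n$ by $x^\mu_v=u_{\mu v0}^\T E\varphi_{\mu v}$. Then $\|x^\mu\|_\infty\leq t$. We derive contradictory bounds for
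\[
\xi=\Big\langle\frac2n\sum_{v\in J}|x^\mu_v|\Big\rangle.
\]

\emph{Step 1: the rank constraint.} Fix $b=\tau\times\sigma\in\cF$ and omit the subscript from $U_b,\Sigma_b,V_b$. Put $\Pi=I-UU^\T$ and $\Pi'=I-VV^\T$. We have $U^\T T_b=0$ and $T_bV=0$. Since $t/s\leq1/2$, the matrix $U^\T L_bV=\Sigma+U^\T E_bV$ has an inverse of the form $\Sigma^{-1/2}D\Sigma^{-1/2}$ with $\|D\|\leq2$. As $L_b$ has rank at most $k$, it follows that $L_b=L_bV(U^\T L_bV)^{-1}U^\T L_b$. The matrix $Q_b=\Pi L_b\Pi'$, which is supported in $b$, thus satisfies
\begin{equation}\label{eq:Q}
Q_b=T_b+\Pi E_b\Pi'=\Pi E_bV\,\Sigma^{-1/2}D\Sigma^{-1/2}\,U^\T E_b\Pi'.
\end{equation}
If $b$ is not soft, this gives $\|Q_b\|\leq2t^2/S\leq1/p$. If $b=\mu v0\times\mu v1$ is soft, it gives $\|Q_b\|\leq2t^2/s$. In the latter case, the first entry of $V^\T E_b^\T u_\tau$ is $x^\mu_v$, so that also
\[
|u_\tau^\T Q_bu_\sigma|\leq2\Big(\frac{|x^\mu_v|}{\sqrt s}+\frac t{\sqrt S}\Big)\frac t{\sqrt s}\leq\frac{2t}s|x^\mu_v|+\frac1p.
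\]
Let $Q=\sum_{b\in\cF}Q_b$. Soft blocks occur on $M$ levels. Level $j$ has $2^j$ farfield blocks, and each of them contributes $2^{-j}u_\tau^\T Q_bu_\sigma$ to $u^\T Qu$. Hence,
\begin{equation}\label{eq:Qsum}
\|Q\|\leq\frac{2t^2M}s+1=48t^3+1,\qquad u^\T Qu\leq\frac{2t}s\cdot\frac M4\,\xi+1=12t^2\xi+1.
\end{equation}
Since $\Pi u=u$, the first identity in \eqref{eq:Q} gives $E_b^\T u=VV^\T E_b^\T u+(Q_b-T_b)^\T u$. We sum over the farfield and obtain
\begin{equation}\label{eq:g}
(E-E_{\cN})^\T u=g+(Q-T)^\T u,\qquad g=\sum_{b\in\cF}V_bV_b^\T E_b^\T u.
\end{equation}
Here, $E_{\cN}$ is the nearfield part of $E$, and $\|E-E_{\cN}\|\leq2t$ by \eqref{eq:max}.

\emph{Step 2: the displacements are large.} The vector $g$ vanishes on the indices of type $1$, so $u^\T g=0$. By \eqref{eq:T}, \eqref{eq:Qsum} and \eqref{eq:g},
\[
6t-12t^2\xi-1\leq u^\T(T-Q)u\leq2t.
\]
This implies $\xi\geq1/(4t)$.

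\emph{Step 3: the displacements are close to $\cV$.} The same three relations give
\[
\|g\|\leq2t+48t^3+1+24t\leq75t^3,
\]
a bound that does not depend on the number of bands. Fix a cell $\mu$ and consider the contributions of the blocks to $\Phi_\mu^\T g$. The coordinate blocks of $\mu$ together contribute $2^{-|\mu|/2}(2n)^{-1/2}x^\mu$. Each link block contributes an element of $\cV$, because all columns of $\Phi_\mu^\T V_b$ lie in $\cV$. All other blocks contribute zero. Consequently, $\|\Phi_\mu^\T g\|^2\geq2^{-|\mu|}\rho(x^\mu)^2/2$. By the orthonormality of the $\varphi_{\mu v}$,
\[
\frac M2\big\langle\rho(x^\mu)^2\big\rangle\leq\|g\|^2\leq(75t^3)^2.
\]
Averaging \eqref{eq:spiky} over the cells and inserting $M=24\cdot2^{16}\Lambda^2t^8$, we arrive at
\[
\xi\leq\delta t+75\Lambda t^3\sqrt{2/M}=\frac1{10t}+\frac{75}{256\sqrt{12}\,t}<\frac1{5t}.
\]
This contradicts Step 2.
\end{proof}

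\section{Cost of the quasi-best approximation}\label{sec:cost}

It remains to show that flat pairs are hard to distinguish from spiky ones. A \emph{label cover instance} consists of a bipartite multigraph with edge set $\mathcal{E}$, an alphabet $\{1,\ldots,\kappa\}$, and a map $\pi_e$ of the alphabet into itself for each edge $e$. We write $e^-$ and $e^+$ for the left and right endpoints of $e$. A labeling of the vertices satisfies $e$ if $\pi_e$ sends the label of $e^-$ to the label of $e^+$. The \emph{value} of the instance is the largest fraction of edges that one labeling satisfies. Different alphabets on the two sides can be padded to a common one without changing the value.

A reduction from 3-SAT has \emph{soundness} $\varepsilon$ if it sends satisfiable formulas to instances of value $1$ and all other formulas to instances of value at most $\varepsilon$. We use two known results, in which $n_0$ denotes the number of clauses.
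\begin{itemize}
\item[(A)] There is $c>0$ such that, for each $j\geq1$, a reduction with soundness $2^{-cj}$ and $\kappa\leq7^j$ can be carried out in time $n_0^{\mathcal{O}(j)}$. This is the PCP theorem combined with parallel repetition \cite{ALM98,Raz98}.
\item[(B)] For each fixed $\varepsilon>0$, there is a polynomial-time reduction with soundness $\varepsilon$, constant $\kappa$, and $\#\mathcal{E}\leq n_0(\log n_0)^{\mathcal{O}(1)}$, see \cite[Theorem 1.2]{BMV24}.
\end{itemize}
The exponential time hypothesis implies that 3-SAT cannot be decided in time $2^{o(n_0)}$, see \cite{IPZ01}.

The next lemma is a variant of the encodings in \cite{ABH05,GRSW16}. We prove it in the form needed here.

\begin{lemma}\label{lem:lc}
From a label cover instance, one can compute a pair $(\cV,J)$ with $n\leq2^{\kappa+2}\#\mathcal{E}$ in time polynomial in $2^\kappa\#\mathcal{E}$. The pair is flat if the value is $1$, and it is $(\delta,2^{\kappa+1})$-spiky if the value is at most $\delta^2/2$.
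\end{lemma}

\begin{proof}
Discard isolated vertices, and double some edges so that the number of edges becomes a power of two. This preserves the value $1$ and at most doubles any other value. Let $\pi_e$ act linearly on $\R^\kappa$ by sending the $i$-th unit vector to the $\pi_e(i)$-th one. This map does not increase $\|\cdot\|_1$.

Given vectors $\beta_\lambda\in\R^\kappa$ at the left vertices, let $\beta_\eta$, for a right vertex $\eta$, be the mean of $\pi_e\beta_{e^-}$ over the edges at $\eta$. The coordinates of $\R^n$ are the triples $(e,\omega,\pm)$ with an edge $e$ and $\omega\in\{-1,1\}^\kappa$. Let $\cV$ consist of all vectors $y(\beta)$ given by
\[
y(\beta)_{e,\omega,\pm}=\omega^\T\beta_{e^\pm},
\]
and let $J$ consist of the triples $(e,\omega,+)$. If a labeling satisfies all edges, take for $\beta_\lambda$ the unit vector of the label of $\lambda$. Then all $\beta_\eta$ are canonical unit vectors as well, and $y(\beta)\in\{-1,1\}^n$.

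Now let the value after doubling be at most $\delta^2$. By homogeneity, it suffices to prove \eqref{eq:spiky} for $\|x\|_\infty=1$. Let $y(\beta)$ be the point of $\cV$ nearest to $x$, and put $f=x-y(\beta)$. We write $\mathbb{E}$ for uniform means and set $f_e^\pm=(\mathbb{E}_\omega f_{e,\omega,\pm}^2)^{1/2}$. Then $\mathbb{E}_ef_e^\pm\leq\sqrt2\rho(x)$, and
\[
\|\beta_{e^-}\|_1=\max_\omega\omega^\T\beta_{e^-}\leq1+2^{\kappa/2}f_e^-.
\]
Put $\hat\beta_\lambda=\beta_\lambda/\max\{1,\|\beta_\lambda\|_1\}$ and extend $\hat\beta$ to the right vertices as above. Then $\|\hat\beta_\eta\|_1\leq1$ and
\[
\mathbb{E}_e\|\beta_{e^+}-\hat\beta_{e^+}\|_1\leq\mathbb{E}_e\|\beta_{e^-}-\hat\beta_{e^-}\|_1\leq2^{\kappa/2}\sqrt2\rho(x).
\]

Label each right vertex $\eta$ by the position of an entry of $\hat\beta_\eta$ of largest modulus. Label each left vertex $\lambda$ at random, choosing $i$ with probability at least $|\hat\beta_\lambda(i)|$. An edge $e$ is then satisfied with probability at least the modulus of the entry of $\pi_e\hat\beta_{e^-}$ at the label of $e^+$. By the triangle inequality, the mean of these probabilities over the edges at $\eta$ is at least $\|\hat\beta_\eta\|_\infty$. Hence,
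\[
\mathbb{E}_e\|\hat\beta_{e^+}\|^2\leq\mathbb{E}_e\|\hat\beta_{e^+}\|_\infty\leq\delta^2.
\]
Since $\mathbb{E}_\omega|\omega^\T\beta_{e^+}|\leq\|\beta_{e^+}\|$, we conclude that
\[
\frac2n\sum_{v\in J}|x_v|\leq\mathbb{E}_ef_e^++\mathbb{E}_e\|\beta_{e^+}\|\leq\delta+\sqrt2\,(1+2^{\kappa/2})\rho(x)\leq\delta+2^{\kappa+1}\rho(x).\qedhere
\]
\end{proof}

We can now prove the main result. A \emph{$C$-quasi-best multiplication} is a deterministic algorithm that receives $p$, $k$ and rational matrices $H\in\cH(\cB_p,k)$ and $K\in\cH(\cB_p,1)$, and returns a rational $C$-quasi-best approximation of $HK$ in $\cH(\cB_p,k)$. Polynomial time means polynomial in $N$ and in the bit length of the entries.

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(i)] Unless $\mathrm{P}=\mathrm{NP}$, there is no polynomial-time $C$-quasi-best multiplication for any constant $C>1$.
\item[(ii)] Assume the exponential time hypothesis. For every $C>1$, there is $a>0$ such that no polynomial-time $C$-quasi-best multiplication exists, even on inputs with $k\leq(\log\log N)^a$.
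\item[(iii)] There is $\theta>0$ such that no polynomial-time $(\log\log N)^\theta$-quasi-best multiplication exists, unless 3-SAT can be decided in time $2^{\mathcal{O}(\log^3n_0)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Given a formula and a positive integer $t$, set $\delta=1/(10t^2)$. Apply a reduction with soundness $\delta^2/2$, then Lemma~\ref{lem:lc}, and then the construction of Section~\ref{sec:con} with $\Lambda=2^{\kappa+1}$. The orthogonal integer basis is found in time polynomial in $n$, by Gram--Schmidt orthogonalization without normalization and by clearing denominators. Since $n\leq km\leq N$ and $t\leq p$, the matrices $H$ and $K$ are obtained from the label cover instance in time polynomial in $N$.

By Lemmas~\ref{lem:flat} and~\ref{lem:spiky}, we have $d_k(HK)\leq4$ if the formula is satisfiable, and $d_k(HK)>t$ otherwise. Let $L$ be a $C$-quasi-best approximation with $4C\leq t$. Then the formula is satisfiable if and only if $\|HK-L\|\leq t$. This can be checked in polynomial time by testing the rational matrix $t^2I-(HK-L)^\T(HK-L)$ for positive semidefiniteness. It remains to choose the parameters, where we may assume that $n_0$ is large.

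(i) Take $t=\lceil4C\rceil$, reduction (A) with constant $j$, $k=n$ and $m=1$. Then $\kappa$ and $M$ are constants, and $N=(n+2)(4n)^M$ is polynomial in $n_0$.

(ii) Take $t=\lceil4C\rceil$ and reduction (B). Again, $M$ is constant, and $n\leq n_0(\log n_0)^{c_1}$ with a constant $c_1$ depending on $C$. Choose $m=\lceil n_0/\log n_0\rceil$ and $k=\lceil n/m\rceil$. Then
\[
n_0/\log n_0\leq\log N=\mathcal{O}(n_0/\log n_0).
\]
In particular, $\log\log N\geq\frac12\log n_0$ and $k\leq(\log n_0)^{c_1+1}+1\leq(\log\log N)^{c_1+2}$. Time polynomial in $N$ is $2^{o(n_0)}$, which contradicts the hypothesis.

(iii) For $t\geq2$, reduction (A) reaches the required soundness with $j=\mathcal{O}(\log t)$ and $\kappa\leq t^{c_2}$, where $c_2$ is an absolute constant. Set $\theta=1/(4c_2)$, $t=\lfloor(\log\log n_0)^{2\theta}\rfloor$, $k=n$ and $m=1$. Then $\kappa\leq(\log\log n_0)^{1/2}$, and \eqref{eq:par} gives $M\leq\log n_0$. Since $w=\mathcal{O}(j\log n_0)$, we obtain $\log N=\mathcal{O}(\log^3n_0)$. Hence $4(\log\log N)^\theta\leq t$, and the whole procedure takes time $2^{\mathcal{O}(\log^3n_0)}$.
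\end{proof}

Since $HK=H+T$ in the construction, the same statements hold for the truncated addition and for recompression from rank $k+1$ to rank $k$.

Finally, we turn to standard admissibility. Fix $d\geq1$, and let the clusters be the dyadic subcubes of $[0,1]^d$ down to level $2p$, with $k+2$ indices in each smallest cube. Two cubes of the same level form an admissible block if their closures are disjoint. Denote the resulting block-cluster tree by $\cB_p^d$.

\begin{corollary}\label{cor:std}
Theorems~\ref{thm:block} and~\ref{thm:main} hold with $\cB_p^d$ in place of $\cB_p$.
\end{corollary}

\begin{proof}
Let $\Omega_\emptyset=[0,1]^d$. Let $\Omega_{\alpha0}$ and $\Omega_{\alpha1}$ be the subcubes of $\Omega_\alpha$ that have a quarter of its side length and lie in two opposite corners. They are disjoint, while their dyadic parents touch. Hence, $\Omega_\alpha\times\Omega_{\bar\alpha}$ is a farfield block of $\cB_p^d$ for $1\leq|\alpha|\leq p$. For $|\alpha|=p$, the block $\Omega_\alpha\times\Omega_\alpha$ is in the nearfield.

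Identify $\cI$ with the indices in the cubes $\Omega_\alpha$, $|\alpha|=p$. Extension by zero maps $\cH(\cB_p,k)$ into $\cH(\cB_p^d,k)$ and preserves block ranks, products and norms. Restriction to $\cI\times\cI$ maps $\cH(\cB_p^d,k)$ into $\cH(\cB_p,k)$ and does not increase norms. Thus, extension preserves $d_k$, and a $C$-quasi-best approximation of the extended product restricts to one of $HK$. A block-wise truncation on $\cB_p^d$ induces one on $\cB_p$ in the same way. The size of the new index set lies between $N$ and $N^{2d}$, so the parameter choices in the proof of Theorem~\ref{thm:main} remain valid.
\end{proof}

\section{Conclusion}\label{sec:conc}

The optimality of the multiplication in \cite{DHM19} does not carry over from the Frobenius norm to the spectral norm. Among deterministic block-wise methods, the SVD already has the optimal worst-case factor $\log N$, up to a constant. Under standard complexity assumptions, no method of polynomial cost achieves a constant factor. These are worst-case statements. The constants in Section~\ref{sec:family} are very large, and the factors constructed there are not claimed to arise from integral equations.

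Three questions remain open. The best factor attainable in polynomial time lies between $(\log\log N)^\theta$ and $\log N$, under the assumption of Theorem~\ref{thm:main}(iii), and we do not know its order. For a fixed rank, our lower bound covers only block-wise methods. Finally, the hard products have rank $k+1$ in each soft block, so they do not exclude a constant factor for algorithms that may exceed the prescribed rank.

\end{document}
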